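# Sharp weight conditions for covariate-adaptive randomization with re-measured covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Hu (2012) proved that their covariate-adaptive design is positive recurrent under conditions (B) or (C) on its weights. Later work removed both conditions for error-free covariates. We show that a restriction becomes necessary when each patient is randomized on one reading of the covariates and then counted under a second. Suppose that the two readings are conditionally i.i.d. given the patient, with a nonsingular joint probability matrix, and that the within-stratum weight is positive. The design is then positive recurrent under every such law if and only if the inverse of its weight matrix is weakly diagonally dominant. For $2\times2$ strata this is exactly (B), with $<$ replaced by $\le$. In (C), the constant $1/2$ can be raised to $(\sqrt5-1)/2$ and no further. When dominance fails, some law makes all imbalances grow linearly with positive probability. This can happen with agreement between the readings arbitrarily close to $1/2$, but not with agreement at least $1/2$ in every stratum. Under strict dominance and Efron's coin, we bound the mean within-stratum imbalance by an explicit multiple of the optimum, and show that the multiple is sharp under a sign condition.

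*Keywords:* Balancing covariates, clinical trial, drift condition, Markov chain, misclassification, Pocock and Simon's design.

## 1. Introduction

The covariates over which a clinical trial is balanced are often measurements, such as a disease stage or a biomarker. A patient may be randomized on a local reading that is later replaced by a confirmatory one. If balance is wanted in the values of record, it is natural to enter the second reading into the table from which later assignments are computed. This paper determines which designs tolerate that practice.

Stratified randomization controls the imbalance in each stratum, and the minimization method of Pocock and Simon (1975) controls it on each margin. Hu and Hu (2012) combined the overall, marginal and within-stratum imbalances in one weighted measure, to which they applied Efron's (1971) coin. They proved positive recurrence for $2\times2$ strata under their condition (B), and for general tables under their condition (C). Both conditions limit the marginal weights.

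Hu and Zhang (2020) then showed, with a different test function, that any positive within-stratum weight suffices. They also bounded the marginal imbalances of Pocock and Simon's design. Further developments include Hu, Ye and Zhang (2023), Ma et al. (2024) and Zhao and Hu (2026). Conditions (B) and (C) have therefore appeared to be artifacts of a proof. In all of these results, however, the covariate value that decides the assignment is also the value that is counted.

Misclassification has been studied by Fan et al. (2018) and Wang and Ma (2021), mainly for its effect on inference when randomization uses the erroneous values. Yelland et al. (2015) discuss practical pitfalls of correcting randomization errors. We are not aware of an earlier stability criterion for Hu and Hu's design when corrected values are fed back into it.

We show that this setting separates the two test functions. Hu and Hu's function extends to every nonsingular test–retest law but needs a condition on the weights. Hu and Zhang's function allows all weights but needs the readings to agree at least half of the time in each stratum. When neither requirement is imposed, the design can diverge linearly. Thus (B) is necessary and sufficient, apart from its boundary case, and the quantity in (B) also governs how far the design can be from optimal.

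Section 2 describes the procedure and Section 3 states the results. Numerical examples are in Section 4, concluding remarks in Section 5 and proofs in Section 6.

## 2. The randomization procedure with two readings

Consider two treatments and $I\ge2$ covariates with $m_i\ge2$ levels. There are $m=\prod_i m_i$ strata $r=(r_1,\dots,r_I)$. Patient $n$ has a first reading $Z_n$ and a second reading $Z_n'$ of the stratum. The pairs $(Z_n,Z'_n)$ are i.i.d., and we write
$$M_{rk}=P(Z'_n=r,\ Z_n=k),\qquad \pi_r=P(Z'_n=r)>0,\qquad \Pi=\operatorname{diag}(\pi_r).$$
Let $T_n=1$ for treatment 1 and $T_n=0$ for treatment 2. Let $\mathcal F_n$ be the history of the first $n$ patients. Nonnegative weights $w_o,w_{m,1},\dots,w_{m,I},w_s$ with sum 1 define the matrix
$$U_{rk}=w_o+\sum_{i=1}^I w_{m,i}1\{r_i=k_i\}+w_s1\{r=k\}.$$

The procedure is as follows.

1. The vector of within-stratum imbalances starts at $D_0=0\in\mathbb Z^m$.
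2. Put $\delta_{n-1}=UD_{n-1}$. Its entry $\delta_{n-1}(r)$ is the weighted average of the overall, marginal and within-stratum imbalances that concern stratum $r$.
3. Given $\mathcal F_{n-1}$ and $(Z_n,Z_n')$, set $T_n=1$ with probability $\frac12\{1-\varepsilon\psi(\delta_{n-1}(Z_n))\}$.
4. Before the next patient arrives, set $D_n=D_{n-1}+(2T_n-1)e_{Z'_n}$, where $e_r$ is a coordinate vector.

Here $\psi$ is odd and nondecreasing with $\psi(+\infty)=1$, while $\varepsilon>0$ and $\varepsilon|\psi|<1$. Efron's coin with probabilities $p>q$ has $\psi=\operatorname{sgn}$ and $\varepsilon=p-q$. With this coin and $Z_n'=Z_n$, the procedure is that of Hu and Hu. Taking $w_o=w_s=0$ gives Pocock and Simon's design with squared imbalances.

We call $M$ a **retest law** if it is nonsingular and the two readings are conditionally i.i.d. given some latent state of the patient. Equivalently, $M=E[\xi\xi^\top]$ is positive definite, where $\xi$ is a random probability vector. Error-free covariates give the retest law $M=\Pi$. For any $M$, the **agreement** is
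$$\alpha(M)=\min_r P(Z_n=r\mid Z'_n=r)=\min_r M_{rr}/\pi_r .$$

The process $(\delta_n)$ is an irreducible Markov chain on $U\mathbb Z^m$. It is in linear one-to-one correspondence with the integer vector of those imbalances that have positive weight. Hence bounded sets of states are finite.

We say that the design is **stable** if this chain is positive recurrent. For $w_s>0$ this means that $(D_n)$ is positive recurrent, and it implies $D_n=O_p(1)$. We say that the design **diverges** if $P(D_n/n\to v)>0$ for some $v$ with $Uv\ne0$. The chain is then transient.

## 3. Theoretical properties

We begin with $2\times2$ strata. Put $u_2=w_o+w_{m,1}$, $u_3=w_o+w_{m,2}$ and $u_4=w_o$. For $w_s>0$, let $(x_1,x_2,x_3)$ solve
$$\begin{pmatrix}1&u_2&u_3\\u_2&1&u_4\\u_3&u_4&1\end{pmatrix}\begin{pmatrix}x_1\\x_2\\x_3\end{pmatrix}=\begin{pmatrix}u_4\\u_3\\u_2\end{pmatrix}.\tag{3.1}$$
Hu and Hu's condition (B) is $|x_1|+|x_2|+|x_3|<1$.

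**Theorem 3.1.** *Consider $2\times2$ strata with $w_s>0$. The design is stable under every retest law if and only if $|x_1|+|x_2|+|x_3|\le1$. Otherwise it diverges under some retest law.*

For a general table with $w_s>0$, the matrix $U$ is positive definite. Put $H=U^{-1}$ and
$$\beta=\sum_{k\ne r}|H_{rk}|\big/H_{rr}.$$
By symmetry, neither $\beta$ nor $H_{rr}$ depends on $r$.

**Theorem 3.2.** *Let $w_s>0$.*

(i) *If $\beta\le1$, the design is stable under every retest law.*

(ii) *For any value of $\beta$, the design is stable under every retest law with $\alpha(M)\ge1/2$.*

(iii) *If $\beta>1$, then for each $\alpha<1/2$ the design diverges under some retest law with $\alpha(M)\ge\alpha$. The limit $v$ can be chosen so that the overall imbalance and all marginal and within-stratum imbalances grow linearly.*

*The conclusion of* (iii) *also holds if $w_s=0$ and at least two marginal weights are positive.*

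The criterion has a closed form. For $w_s>0$, define
$$\lambda_i=w_{m,i}\frac m{m_i}\ \ (1\le i\le I),\qquad \lambda_0=mw_o+\sum_{i=1}^I\lambda_i,\qquad c_i=\frac{\lambda_i}{w_s+\lambda_i}\ \ (0\le i\le I).$$
Let $\omega_i$ be independent Bernoulli variables with means $1/m_i$, and put $W=c_0+\sum_{i=1}^Ic_i(m_i\omega_i-1)$. We show in Section 6 that
$$\beta\le1\iff E|W|\le1.\tag{3.2}$$

Hu and Hu's condition (C) is $u^*<1/2$, where $u^*=\sum_{k\ne r}U_{rk}$.

**Corollary 3.1.** *If $u^*\le(\sqrt5-1)/2$, the design is stable under every retest law. This is false for any larger constant.*

**Corollary 3.2.** *If $w_{m,i}>2w_sm_i/m$ for at least two covariates, the design diverges under some retest law.*

**Remark 3.1.** Hu and Zhang (2020) point out that (C) forces the marginal weights to be very small when there are many strata. By Corollary 3.2, any condition that covers all retest laws must do so for all covariates but one.

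**Remark 3.2.** The proof of Theorem 3.2(iii) also shows the reach of Hu and Hu's method for error-free covariates. If $\beta>1$, the drift of their test function $\sum_rD(r)^2/\pi_r$ is unbounded above.

We next ask how large the imbalance is when $\beta<1$. A *competitor* is any rule that assigns treatment 1 with a probability in $[q,p]$. This probability may depend on $M$, on the whole past and on $Z_n$, but not on $Z'_n$. Define
$$\mathcal L=\liminf_{n\to\infty}\frac1n\sum_{j<n}E\|D_j\|_1,\qquad \mathcal L^*(M)=\frac{\operatorname{tr}(\Pi M^{-1})}{2(p-q)}.$$

**Theorem 3.3.** *Let $M$ be a retest law, and use Efron's coin.*

(i) *Every competitor has $\mathcal L\ge\mathcal L^*(M)$. The stratified biased coin $(w_s=1)$ attains equality.*

(ii) *If $w_s>0$ and $\beta<1$, the design has*
$$\mathcal L\le\frac{1+\beta}{1-\beta}\,\mathcal L^*(M).$$

(iii) *If in addition $c_1+\dots+c_I>c_0$, then the supremum of $\mathcal L/\mathcal L^*(M)$ over retest laws equals $(1+\beta)/(1-\beta)$.*

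**Remark 3.3.** The additional condition in (iii) holds, for example, when $w_o=0$ and at least two marginal weights are positive. For error-free covariates, $\mathcal L^*=m/\{2(p-q)\}$, whatever the stratum probabilities.

The errors in Theorem 3.2(iii) are tailored to the weights. Our last result shows that the threshold $1/2$ persists when errors are independent and are later corrected.

**Theorem 3.4.** *Let covariates $1,\dots,I-1$ be binary, and let covariate $I$ be a center with $L$ levels, observed exactly. Let $Z_n'$ be the true profile. Obtain $Z_n$ from it by flipping covariate $i$ with probability $\eta_i\in[0,1/4]$, independently over $i<I$. Put $\alpha=\prod_i(1-\eta_i)$.*

(i) *If $\alpha>1/2$, the design is stable for all weights and all stratum probabilities.*

(ii) *Suppose that $\alpha<1/2$, that at least three of the $\eta_i$ are zero, and that $w_{m,i}>0$ for all $i<I$. Then for every sufficiently large $L$, the design diverges for some stratum probabilities. If $w_s=0$, this holds for every $L$, and also when there is no center covariate.*

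**Remark 3.4.** Divergence affects inference. In our constructions $Uv$ has entries of both signs, so $v$ is not a multiple of $\pi=(\pi_r)$. On the event $D_n/n\to v$, the two arms have the distinct limiting stratum distributions $(\pi\pm v)/(1\pm\mathbf 1^\top v)$. The difference in sample means is therefore inconsistent for some response that depends only on $Z_n'$.

## 4. Numerical examples

### 4.1. $2\times2$ strata

Table 1 gives exact values obtained from (3.1). Its second and third rows are weights used by Hu and Hu.

*Table 1. Worst-case behavior over retest laws under Efron's coin*

| $(w_o,w_{m,1},w_{m,2},w_s)$ | $\beta$ | $\sup_M\mathcal L/\mathcal L^*$ |
|---|---|---|
| $(0,0,0,1)$ | $0$ | $1$ |
| $(0.3,0.1,0.1,0.5)$ | $9/14$ | at most $23/5$ |
| $(1/3,1/6,1/6,1/3)$ | $13/15$ | $14$ |
| $(1/4,1/4,1/4,1/4)$ | $5/4$ | $\infty$ |

For an explicit case of divergence, order the strata as $(1,1),(1,2),(2,1),(2,2)$. Let $\xi$ equal $(0.4,0,0,0.6)$, $(0,0.6,0,0.4)$, $(0,0,0.6,0.4)$ or $(0,0,0,1)$ in the proportions $100:50:50:1$. Then
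$$M=\frac1{201}\begin{pmatrix}16&0&0&24\\0&18&0&12\\0&0&18&12\\24&12&12&53\end{pmatrix}.$$
For $s=(1,1,1,-1)^\top$ we get $v=-\varepsilon Ms=\varepsilon(8,-6,-6,5)^\top/201$. If $w_o=0$ and $w_{m,1}=w_{m,2}$, then $Uv$ is a positive multiple of
$$(1-w_s)(2,\tfrac12,\tfrac12,-1)^\top+w_s(8,-6,-6,5)^\top .$$
This has sign pattern $s$ when $w_s<1/13$, so the design diverges by Lemma 6.2 below. Under Efron's coin with $p=0.85$, the fractions assigned to treatment 1 in the first three strata converge with positive probability to $57\%$, $43\%$ and $43\%$.

### 4.2. $2^{10}$ strata

For ten binary covariates, Hu and Hu simulate $w_s=0.5$ and $w_{m,i}=0.05$. These marginal weights far exceed the bound $1/512$ in Corollary 3.2.

Now apply Pocock and Simon's design, with positive weights, to ten binary covariates. Suppose that three are exact and seven are independently misread and later corrected. At an error rate of $9\%$ the design is stable for all stratum probabilities, since $0.91^7>1/2$. At $10\%$ it diverges for some, since $0.9^7<1/2$.

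## 5. Conclusion

For $w_s>0$ there are two guarantees against retest errors: $\beta\le1$, and agreement of at least $1/2$. Neither threshold can be relaxed, even when the other is missed only slightly. Our negative results are worst-case statements about the two-reading model, and they assert linear growth with positive probability only.

The instability under retest laws can be removed by changing the coin. Take $\varepsilon<1$ and replace $\psi(\delta(Z_n))$ by $\delta(Z_n)/\|\delta\|_\infty$, with $0/0=0$. The drift of $D^\top UD$ is then $1-2\varepsilon\,\delta^\top M\delta/\|\delta\|_\infty$, which tends to $-\infty$. This gives stability for all weights and all retest laws.

We have not determined the exact worst-case ratio when $c_1+\dots+c_I\le c_0$. The corresponding thresholds for three or more treatments also remain open.

## 6. Proofs

We apply $\psi$ and $\operatorname{sgn}$ to vectors coordinatewise. The increment $\Delta_n=D_n-D_{n-1}$ satisfies
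$$E[\Delta_n\mid\mathcal F_{n-1}]=-\varepsilon M\psi(\delta_{n-1}),\qquad E[\Delta_n\Delta_n^\top\mid\mathcal F_{n-1}]=\Pi.\tag{6.1}$$

We use the following state-dependent form of Foster's criterion [Malyshev and Menshikov (1979); Meyn and Tweedie (1994)]. Let $(X_n)$ be an irreducible chain on a countable space. Let $f\ge0$, let $N\ge1$ be integer valued, and suppose that $E_xf(X_{N(x)})$ is finite for all $x$. If for some $c>0$ this expectation is at most $f(x)-cN(x)$ outside a finite set, then the chain is positive recurrent.

A **fluid path** for $M$ is a Lipschitz function $x:[0,1]\to\mathbb R^m$ such that, for almost every $t$,
$$\dot x(t)=-\varepsilon Ms(t),\qquad s(t)\in[-1,1]^m,\qquad s_r(t)=\operatorname{sgn}(Ux(t))_r\ \text{ if }(Ux(t))_r\ne0 .$$
Passing to such paths is a standard method in queueing theory [Dai (1995)]. The paths form a relay system, and the use of quadratic and $\ell_1$ test functions for such systems is classical [Utkin (1992)].

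**Lemma 6.1.** *Let $N_j\to\infty$ be integers and let $M^{(j)}\to M$. Run the design under $M^{(j)}$ from initial states for which $D_0/N_j$ is tight. Along a subsequence, the linearly interpolated processes $x_j(t)=D_{N_jt}/N_j$ converge in distribution in $C[0,1]$. The limit is almost surely a fluid path for $M$.*

*Proof.* Put $y_j(t)=\int_0^t\psi(\delta_{\lfloor N_ju\rfloor})\,du$. The pairs $(x_j,y_j)$ are uniformly Lipschitz with tight initial values, and hence tight. By (6.1) and Doob's inequality, $x_j(t)-x_j(0)+\varepsilon M^{(j)}y_j(t)\to0$ uniformly in probability.

Pass to a subsequence and use Skorokhod's representation, so that $(x_j,y_j)\to(x,y)$ uniformly, almost surely. Then $x=x(0)-\varepsilon My$, and each coordinate of $y$ is 1-Lipschitz. On a compact interval where $(Ux)_r\neq0$, the $r$th integrand in $y_j$ converges uniformly to $\operatorname{sgn}(Ux)_r$. Take $s=\dot y$. ∎

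**Lemma 6.2.** *Let $s\in\{-1,1\}^m$ and $v=-\varepsilon Ms$. If $\operatorname{sgn}(Uv)=s$, then $P(D_n/n\to v)>0$.*

*Proof.* Put $2c=\min_rs_r(Uv)_r>0$. By (6.1), there is an $R$ such that every $s_r\delta_n(r)$ has drift at least $c$ on the set $\mathcal O=\{\delta:\min_rs_r\delta(r)\ge R\}$.

Start from a state with $\min_rs_r\delta(r)\ge R+b$. If the chain first leaves $\mathcal O$ at time $n$, then one of $m$ martingales with increments bounded by 2 is below $-(b+cn)$. By Azuma's inequality, the probability of ever leaving is at most
$$m\sum_{n\ge1}e^{-(b+cn)^2/(8n)}\le me^{-bc/4}\sum_{n\ge1}e^{-c^2n/8},$$
which is less than 1 for large $b$. Such a starting state is obtained by rounding a large multiple of $v$, and it is reached from 0 with positive probability.

On the event of never leaving, the martingale strong law gives $s_r\delta_n(r)\to\infty$ for every $r$. Thus $\psi(\delta_n)\to s$, and a second application of the strong law gives $D_n/n\to v$. ∎

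### Proof of Theorem 3.2

*Parts (i) and (ii).* Take $Q=M^{-1}$ in (i) and $Q=U$ in (ii), and write $\|x\|_Q^2=x^\top Qx$. The first choice reduces to Hu and Hu's test function when $M=\Pi$. The second is Hu and Zhang's. We claim that
$$\|x(1)\|_Q<1\quad\text{for every fluid path with }\|x(0)\|_Q=1.\tag{6.2}$$

Assume (6.2), and put $N(d)=\max(1,\lceil\|d\|_Q\rceil)$. Lemma 6.1 and bounded convergence, applied along a sequence that attains the limit superior, give
$$\limsup_{\|d\|\to\infty}E_d\|D_{N(d)}\|_Q/N(d)<1.$$
Foster's criterion with $f=\|\cdot\|_Q$ then gives stability.

To prove (6.2), let $G=H$ in (i) and $G=M$ in (ii). In both cases $G_{rr}\ge\sum_{k\ne r}|G_{rk}|$, and almost everywhere
$$\frac d{dt}\|x\|_Q^2=-2\varepsilon\sum_r(Ux)_r(Gs)_r .$$
Each summand is nonnegative. If (6.2) fails, then $\|x\|_Q\equiv1$ and all summands vanish almost everywhere.

Choose a time in $(0,1)$ at which $Ux$ has the largest number of nonzero entries. On a small interval around it, the set $\mathcal R\ne\emptyset$ of these entries is constant, and so are their signs. Almost everywhere on that interval,
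$$(Gs)_r=0\quad(r\in\mathcal R),\qquad (Ux)_r=0\quad(r\notin\mathcal R).$$

In (ii), this says that $\dot x$ vanishes on $\mathcal R$ and $U\dot x$ vanishes off $\mathcal R$. Hence $\dot x^\top U\dot x=0$, so $\dot x=0$. Since $M$ is nonsingular, $s=0$. This contradicts $\mathcal R\ne\emptyset$.

In (i), for $r\in\mathcal R$ the equality $(Hs)_r=0$ forces $s_k=-s_r\operatorname{sgn}H_{rk}$ whenever $k\ne r$ and $H_{rk}\ne0$. So $s_k$ is constant for every $k$ outside the set
$$\mathcal T=\{k:H_{rk}=0\text{ for all }r\in\mathcal R\}.$$
The vector $x=H(Ux)$ vanishes on $\mathcal T$, and therefore so does $Ms$. The principal submatrix $M_{\mathcal T\mathcal T}$ is invertible, so $s$ is constant on $\mathcal T$ as well. Thus $x$ has constant velocity $-\varepsilon Ms\ne0$. Then $\|x\|_Q^2$ is strictly convex in $t$, a contradiction.

*Part (iii).* We first find a nonconstant $s\in\{-1,1\}^m$ and a vector $v$ such that
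$$\operatorname{sgn}(Uv)=s,\qquad s^\top v<0.\tag{6.3}$$
If $w_s>0$, fix $r$ and define
$$s_r=1,\qquad s_k=-1\ \text{ if }k\ne r\text{ and }H_{rk}>0,\qquad s_k=1\ \text{ otherwise}.\tag{6.4}$$
Then $s^\top He_r=H_{rr}(1-\beta)<0$. So $v=H(e_r+ts)$ satisfies (6.3) for small $t>0$. The vector $s$ is not constant, because $\mathbf 1^\top He_r=1/(w_s+\lambda_0)>0$.

If $w_s=0$ and $w_{m,i},w_{m,j}>0$ with $i\ne j$, put $f(r)=3-2\cdot1\{r_i=1\}-2\cdot1\{r_j=1\}$. Then $f=Uv_0$ for some $v_0$. The vector $s=\operatorname{sgn}f$ is not an additive function of the covariates, so its orthogonal projection $s^\circ$ on $\ker U$ is nonzero. Then $v=v_0-ts^\circ$ satisfies (6.3) for large $t$.

The conditions (6.3) are open in $v$. We may therefore assume that the entries, the margins and the total of $v$ are all nonzero.

We now construct $M$. Put $\zeta=-s^\top v/m>0$, so that $y=-v-\zeta s$ is orthogonal to $s$. The vectors $e_k+e_l$ with $s_k=1$ and $s_l=-1$ span $s^\perp$. Write $y=\sum_{k,l}y_{kl}(e_k+e_l)/2$ over these pairs, and let $n_r$ be the sum of $|y_{kl}|$ over the pairs containing $r$. For small $h>0$, define
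$$\xi_{kl}=\tfrac12(e_k+e_l)+h\operatorname{sgn}(y_{kl})(e_k-e_l),\qquad A=\sum_{k,l}\frac{|y_{kl}|}{2h}\,\xi_{kl}\xi_{kl}^\top+\sum_r(\zeta-hn_r)e_re_r^\top .$$
The $\xi_{kl}$ are probability vectors and $\zeta-hn_r>0$. So $M=A/(\mathbf 1^\top A\mathbf 1)$ is a retest law. Every nonzero entry of its latent vector $\xi$ is at least $1/2-h$, and hence $\alpha(M)\ge1/2-h$.

Since $\xi_{kl}^\top s=2h\operatorname{sgn}(y_{kl})$,
$$As=y+h\sum_rn_rs_re_r+\sum_r(\zeta-hn_r)s_re_r=-v .$$
Thus $-\varepsilon Ms$ is a positive multiple of $v$, and Lemma 6.2 applies. ∎

### Proof of Theorem 3.1

Order the strata as in Section 4.1. Comparing the first three rows of $UHe_4=e_4$ with (3.1) gives $x_k=-H_{k4}/H_{44}$. So $\beta=|x_1|+|x_2|+|x_3|$, and Theorem 3.2 applies. ∎

### Proofs of (3.2) and the corollaries

The matrices with entries $(P_0)_{rk}=1/m$ and $(P_i)_{rk}=(m_i1\{r_i=k_i\}-1)/m$ are mutually orthogonal projections, and $U=w_s\mathrm{Id}+\sum_{i=0}^I\lambda_iP_i$. Hence $w_sH=\mathrm{Id}-S$, where $S=\sum_{i=0}^Ic_iP_i$. We have $S_{rr}\ge0$ and $\sum_k|S_{rk}|=E|W|$. Therefore
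$$w_sH_{rr}(1-\beta)=1-E|W|,$$
which proves (3.2). Note also that $E|W|=c_0+2EW^-$, where $W^-=\max(-W,0)$, and that $c_0\ge c_i$ for all $i$.

*Corollary 3.1.* Put $\varphi=(\sqrt5-1)/2$. If $u^*\le\varphi$, then $U$ is strictly diagonally dominant. It is thus nonsingular, which for $I\ge2$ requires $w_s>0$.

Let $a_i=\lambda_i/w_s$ and $b=a_0-\sum_{i\ge1}a_i\ge0$. We have
$$1+u^*=w_s(1+a_0),\qquad 1=w_s\Big(1+\frac bm+\sum_{i\ge1}\frac{a_im_i}m\Big).$$
Since $1/(1+\varphi)=\varphi$, the inequality $u^*\le\varphi$ is equivalent to
$$\Big(\varphi-\frac1m\Big)b+\sum_{i\ge1}\Big(\varphi-\frac{m_i}m\Big)a_i\le1-\varphi.\tag{6.5}$$
By (3.2), we must show that $F:=2(1+a_0)EW^-\le1$. Observe that $W^-\le(\sum_{i\ge1}c_i-c_0)^+$.

First let $I\ge3$. Concavity gives $\sum_{i\ge1}c_i\le a_0/(1+a_0/I)$, so
$$F\le\frac{2(I-1)a_0^2}{I+a_0}\,P(W<0).$$
The bound on $a_0$ supplied by (6.5) makes the right side less than 1 in each of the following cases.

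- If $I\ge5$, then $m_i/m\le1/16$ and $a_0<0.69$.
- If $I=4$, then $m_i/m\le1/8$ and $a_0<0.78$.
- If $I=3$ and at most one covariate is binary, then $m_i/m\le1/6$ and $a_0<0.85$.
- If $I=3$ and, say, $m_1=m_2=2$, then $a_0<1.04$. Here $P(W<0)\le3/4$, because $W\ge0$ when $\omega_1=\omega_2=1$.

Now let $I=2$. Then $W<0$ only if $\omega_1=\omega_2=0$, so
$$EW^-=(1-1/m_1)(1-1/m_2)(c_1+c_2-c_0)^+.$$
Replacing $(a_1,b)$ by $(a_1+b,0)$ preserves (6.5) and does not decrease $F$. So assume $b=0$. With $y=a_1a_2$ and $z=(1-1/m_1)(1-1/m_2)y$, we have
$$F=2z\,\frac{2+a_0}{1+a_0+y}.$$

If $(m_1,m_2)\ne(2,2)$, then (6.5) and the arithmetic–geometric mean inequality give
$$z\le\frac{(1-\varphi)^2}4\cdot\frac{1/2}{\varphi-1/2}\cdot\frac{2/3}{\varphi-1/3}<0.37 .$$
For $y\ge1$ it follows that $F\le2z<1$. For $y<1$, the inequalities $a_0\ge2\sqrt y$ and $y\ge z$ give $F\le4z/(1+\sqrt z)<1$.

If $m_1=m_2=2$, then (6.5) reads $a_0\le1+\sqrt5$. Since $y\le a_0^2/4$,
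$$F\le\frac{a_0^2}{2(2+a_0)}\le1.$$
When $w_o=0$ and $w_{m,1}=w_{m,2}$, the first inequality is an equality. For these weights, any $u^*\in(\varphi,1)$ gives $a_0>1+\sqrt5$ and $F>1$. So the constant is sharp. ∎

*Corollary 3.2.* The case $w_s=0$ is covered by Theorem 3.2. Otherwise the hypothesis says that $c_i,c_j>2/3$ for two covariates. Conditioning on $\omega_i=\omega_j=0$ and using Jensen's inequality gives $EW^-\ge(c_i+c_j-c_0)^+/4$. Hence $E|W|\ge(c_0+c_i+c_j)/2>1$. ∎

### Proof of Theorem 3.3

Put $V(d)=d^\top M^{-1}d$ and $t_M=\operatorname{tr}(\Pi M^{-1})$.

*Part (i).* For a competitor, $E[\Delta_n\mid\mathcal F_{n-1}]=Mb_n$ with $\|b_n\|_\infty\le\varepsilon$, and the second identity in (6.1) is unchanged. Let
$$f(d)=R^2\{1-e^{-V(d)/R^2}\}.$$
This function is bounded, its gradient is $2e^{-V(d)/R^2}M^{-1}d$, and its Hessian at 0 is $2M^{-1}$. Its third derivatives are uniformly $O(1/R)$. Taylor's formula gives, with $C$ independent of $R$,
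$$E[f(D_n)-f(D_{n-1})\mid\mathcal F_{n-1}]\ge t_M-2\varepsilon\|D_{n-1}\|_1-C(1+\|D_{n-1}\|_1)/R .$$
Averaging over time gives $(2\varepsilon+C/R)\mathcal L\ge t_M-C/R$. Now let $R\to\infty$. Equality for $w_s=1$ follows from (ii), since then $\beta=0$.

*Part (ii).* Since $D=H\delta$,
$$D^\top\operatorname{sgn}\delta\ge H_{rr}(1-\beta)\|\delta\|_1,\qquad \|D\|_1\le H_{rr}(1+\beta)\|\delta\|_1 .$$
By (6.1), the drift of $V$ is
$$t_M-2\varepsilon D^\top\operatorname{sgn}\delta\le t_M-2\varepsilon\,\frac{1-\beta}{1+\beta}\,\|D\|_1.$$
Sum over time and use $V\ge0=V(D_0)$.

*Part (iii).* We construct nearly singular retest laws under which the imbalance concentrates on the line spanned by $He_r$.

*Step 1: the laws.* Fix $r$ and take $s$ from (6.4). If $k$ differs from $r$ in every covariate, then $w_sH_{rk}=(\sum_{i\ge1}c_i-c_0)/m>0$. So $s$ has both signs. The hypothesis also implies that two marginal weights are positive, so the nonnegative matrix $U$ is irreducible.

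For $0<\theta<1$, put $\sigma_r=1$ and $\sigma_k=\theta s_k$ for $k\ne r$. Since $\beta<1$, we have $s_k(Hs)_k>0$ for all $k$. Hence, for $\theta$ near 1, the matrix
$$K=\operatorname{diag}\{(H\sigma)_k/\sigma_k\}$$
has a positive diagonal. It satisfies $UK\sigma=\sigma$.

Let $\rho>0$ be a Perron vector of $KU$, with eigenvalue $\lambda>0$. The vector $\sigma$ is a left eigenvector of $KU$ with eigenvalue 1. As it has both signs, $\lambda\ne1$, and so $\rho^\top\sigma=0$.

With $\gamma=\sigma^\top K\sigma$, define for $0\le\zeta\le1$
$$G_\zeta=K-\frac{1-\zeta}\gamma K\sigma\sigma^\top K,\qquad A_\zeta=\rho\rho^\top+G_\zeta,\qquad \nu_\zeta=\mathbf 1^\top A_\zeta\mathbf 1,\qquad M_\zeta=A_\zeta/\nu_\zeta .$$
By the Cauchy–Schwarz inequality, $\zeta K\preceq G_\zeta\preceq K$. Let $g_j=\sqrt m\,G_\zeta^{1/2}e_j$, and scale $\rho$ so that $\rho\pm g_j>0$ for all $j$ and $\zeta$. Then
$$A_\zeta=\frac1{2m}\sum_{j,\pm}(\rho\pm g_j)(\rho\pm g_j)^\top,$$
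so $M_\zeta$ is a retest law for $\zeta>0$. Write $\Pi_\zeta$ for the diagonal matrix of row sums of $M_\zeta$.

We have $A_\zeta\sigma=\zeta K\sigma$. The Sherman–Morrison formula gives $A_\zeta^{-1}=A_1^{-1}+(1-\zeta)\sigma\sigma^\top/(\zeta\gamma)$. Therefore
$$\frac{\mathcal L^*(M_{1/N})}N\longrightarrow\ell:=\frac{\nu_0\,\sigma^\top\Pi_0\sigma}{2\varepsilon\gamma}>0 .\tag{6.6}$$

*Step 2: concentration on a line.* Let $D^{(N)}$ have the stationary distribution of the design under $M_{1/N}$. The ergodic theorem and Fatou's lemma give $E\|D^{(N)}\|_1\le\mathcal L$. By (ii) and (6.6), $D^{(N)}/N$ is tight. Apply Lemma 6.1 to the stationary chains. Along a subsequence, $D^{(N)}/N$ converges in distribution to some $X$, and there is a random fluid path $x$ for $M_0$ whose two endpoints both have the law of $X$.

Put $\Gamma=KUK$, so that $\Gamma\sigma=K\sigma$ and $\sigma^\top\Gamma\sigma=\gamma$. Then
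$$KUA_0=\lambda\rho\rho^\top+\Gamma-\Gamma\sigma\sigma^\top\Gamma/\gamma .$$
By the Cauchy–Schwarz inequality, this matrix is positive semidefinite, and its kernel is spanned by $\sigma$. A Lipschitz function has derivative zero almost everywhere on its zero set. So, almost everywhere,
$$\frac d{dt}\|KUx(t)\|_1=-\frac\varepsilon{\nu_0}\,s(t)^\top KUA_0\,s(t)\le0 .$$
The values of $\|KUx\|_1$ at the two endpoints are ordered and have the same law. They are therefore equal almost surely, and $s(t)$ is a multiple of $\sigma$ for almost every $t$.

Since $|s_r(t)|\le1$, it follows that $|s_k(t)|\le\theta<1$ for $k\ne r$. Hence $(Ux(t))_k=0$ for these $k$, and by continuity this also holds at $t=0$. So $X$ is almost surely a multiple of $He_r$, and
$$\|X\|_1=\frac{1+\beta}{1-\theta\beta}\,|\sigma^\top X|.\tag{6.7}$$

*Step 3: the size of $X$.* Under $M_{1/N}$, the increment of $Y=\sigma^\top D/N$ has conditional second moment $\sigma^\top\Pi_{1/N}\sigma/N^2$. Its conditional mean is bounded in absolute value by
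$$\frac{\varepsilon\|M_{1/N}\sigma\|_1}N=\frac{\varepsilon\|K\sigma\|_1}{N^2\nu_{1/N}}\le\frac{\varepsilon\gamma}{\theta N^2\nu_{1/N}} .$$
In stationarity, the expected increment of $-R^2\cos(Y/R)$ is zero. Expand it to second order, with remainder $O(N^{-3})$, multiply by $N^2$ and pass to the limit. This gives
$$\tfrac12\,\sigma^\top\Pi_0\sigma\;E\cos(\sigma^\top X/R)\le\frac{\varepsilon\gamma}{\theta\nu_0}E|R\sin(\sigma^\top X/R)|\le\frac{\varepsilon\gamma}{\theta\nu_0}E|\sigma^\top X| .$$
Letting $R\to\infty$ yields $E|\sigma^\top X|\ge\theta\ell$. By Fatou's lemma, (6.6) and (6.7),
$$\sup_M\frac{\mathcal L}{\mathcal L^*(M)}\ge\frac{E\|X\|_1}\ell\ge\frac{\theta(1+\beta)}{1-\theta\beta}.$$
Let $\theta\uparrow1$. ∎

### Proof of Theorem 3.4

*Part (i).* Here $M_{rr}=\alpha\pi_r$. The function $D^\top UD$ depends only on $\delta$. By (6.1), its drift is
$$1-2\varepsilon\,\delta^\top M\psi(\delta)\le1-2\varepsilon\sum_r\pi_r|\delta(r)|\{\alpha|\psi(\delta(r))|-(1-\alpha)\}.$$
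This tends to $-\infty$ as $\|\delta\|\to\infty$, so Foster's criterion applies.

*Part (ii).* Choose a minimal set $J$ of covariates with $\prod_{i\in J}(1-\eta_i)<1/2$. Then $|J|\ge3$, and $\eta_i>0$ for $i\in J$. Write a binary profile as $z=(x,g,y)\in\{0,1\}^{I-1}$. Here $x$ lists the covariates in $J$, $g$ lists three error-free covariates, and $y$ lists the rest. Let $|\cdot|$ count the ones, and put
$$f(z)=8+3|g|-10|x|.$$
This function never vanishes. Let $\tau(z)$ be the expected sign of $f$ at the first reading when the true binary profile is $z$. We need three facts.

- If $g=0$ and $x=0$, then $\tau(z)=2\prod_{i\in J}(1-\eta_i)-1<0$.
- If $g\ne0$ and $x\in\{0,e_j\}$, then $\tau(z)>0$. Indeed, $f$ is positive at the reading whenever all covariates in $J\setminus\{j\}$ are read correctly. By minimality this has probability at least $1/2$. The disjoint event that $x$ is read as $e_i$, with $i\ne j$, adds positive probability.
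- If $|x|=2$, then $\tau(z)<0$, because both ones are read correctly with probability at least $9/16$.

Suppose that an affine function $\phi$ satisfies $\tau\phi\ge0$ everywhere. For $i\ne j$ in $J$ and any $y$,
$$\phi(e_i,e_1,y)+\phi(e_j,e_2,y)+\phi(0,e_3,y)=\phi(e_i+e_j,\mathbf 1,y)+2\phi(0,0,y).$$
The terms on the left are nonnegative and those on the right are nonpositive, so all five vanish. Varying $i$, $j$ and $y$, and permuting the three coordinates of $g$, shows that $\phi=0$.

Let $\bar U_{zz'}=w_o+\sum_{i<I}w_{m,i}1\{z_i=z'_i\}$. The range of this symmetric matrix is the space $\mathcal A$ of affine functions, on which it is invertible. The vectors $-\tau(z)\bar Ue_z$ generate $\mathcal A$ as a convex cone. Otherwise, separation would give a nonzero $\phi_0\in\mathcal A$ with $\tau\cdot\bar U\phi_0\ge0$ everywhere, which we have just excluded.

Express $f+\sum_z\tau(z)\bar Ue_z$ as a nonnegative combination of these vectors. This writes $f$ as a strictly positive combination of them. After normalization, we obtain probabilities $\bar\pi_z>0$ such that $\bar v(z)=-\varepsilon\bar\pi_z\tau(z)$ satisfies $\bar U\bar v=cf$ for some $c>0$.

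Give stratum $(z,l)$ the probability $\bar\pi_z/L$, and put $s(z,l)=\operatorname{sgn}f(z)$. Then $v=-\varepsilon Ms$ has entries $\bar v(z)/L$, and
$$(Uv)(z,l)=cf(z)+\frac1L\Big\{w_{m,I}\sum_{z'}\bar v(z')+w_s\bar v(z)\Big\}.$$
For large $L$ this has sign $s(z,l)$, and Lemma 6.2 gives divergence.

If $w_s=0$, replace $w_o$ by $w_o+w_{m,I}/L$ in the definition of $\bar U$. Then $(Uv)(z,l)=cf(z)$ exactly, for any $L\ge1$. The case $L=1$ is the design without a center covariate. ∎
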